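# Optimal Multinomial Selection Is #P-Hard, Even in the Slippage Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multinomial selection seeks the most probable of $k$ alternatives in at most $b$ trials. Tollefson, Goldsman, Kleywegt, and Tovey minimized the expected number of trials, subject to a lower bound $P^*$ on the probability of correct selection, by a linear program whose size can be exponential in $k$ and $b$. We show how far this exact computation can be improved. Computing the optimal value, or an optimal randomized stopping rule, is #P-hard even in the slippage configuration, where an instance consists of four numbers. Time $2^{O(\sqrt b)}$ suffices, up to polynomial factors, whereas time $2^{O(\sqrt b/\log^4 b)}$ does not unless the exponential time hypothesis fails. The optimal deterministic value cannot be computed in polynomial time unless the polynomial hierarchy collapses. In these lower bounds $k$ is part of the input, and the slippage ratio and $P^*$ have polynomially many digits. Both can be confined to any prescribed intervals.

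## 1. INTRODUCTION

Suppose that $k$ alternatives compete in independent trials, each of which has one winner, and that we wish to identify the alternative most likely to win. Procedures are usually designed for the *slippage configuration* (SC). Here one unknown alternative has win probability $\theta q$ and all others have win probability $q$, where
$$\theta>1,\qquad q\equiv 1/(\theta+k-1).$$

A *state* is a vector $\eta$ of win counts whose total $|\eta|$ is at most a budget $b$. A *procedure* specifies a probability $\phi_\eta$ of stopping at each state. This probability is invariant under permutations of $\eta$ and equals 1 when $|\eta|=b$. On stopping, the procedure selects uniformly among the alternatives with the most wins. It is *deterministic* if every $\phi_\eta$ is 0 or 1. It is *optimal* if it minimizes the expected number of trials $E[N]$ subject to the bound $P(\mathrm{CS})\ge P^*$ on the probability of correct selection.

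Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) obtained optimal randomized procedures from a linear program (LP), and optimal deterministic procedures from a mixed-integer program. Both programs have variables for each of the $\binom{b+k}{k}$ states. The classical, suboptimal procedures, by contrast, are governed by a few parameters. Since the SC is so symmetric, one might hope that its optimal procedure can also be computed quickly.

We show that, under standard complexity assumptions, it cannot. When $k$ is allowed to grow, exact optimization is #P-hard. Under the exponential time hypothesis, the best running time is exponential in $\sqrt b$, up to logarithmic factors in the exponent. These conclusions persist if, for example, $\theta\in[1.60,1.61]$ and $P^*\in[0.90,0.91]$. They use high-precision values of $\theta$ and $P^*$, and they do not exclude fast approximation.

The obstacle to a hardness proof is that the instance $(k,b,\theta,P^*)$ contains no graph or table in which to place a combinatorial problem. We place the problem in the minimal polynomial of an algebraic number close to $\theta$. Its solutions become states at which further sampling is almost equally attractive. The main analytic step proves that no other state can be confused with these.

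We review earlier work in §2 and state our theorems in §3. The reductions are in §4 and conclusions are in §5. The Appendix proves the estimates on which the reductions rest.

## 2. LITERATURE REVIEW

Bechhofer, Elmaghraby, and Morse (1959) introduced the fixed-sample procedure. Bechhofer and Kulkarni (1984) curtailed it by stopping once the leader cannot be overtaken. Our hard instances turn on states just short of their stopping boundary. TGKT (2014) survey the other classical procedures and identify more efficient implementation of their own formulations as a direction for further work. Their LP has polynomial size when $k$ is fixed.

Hardness is known for general partially observed decision processes (Papadimitriou and Tsitsiklis 1987) and for deterministic policies in constrained decision processes (Feinberg 2000). It is also known for several information-gathering problems (Conitzer and Sandholm 2003) and for ordering the observations in a stopping problem (Agrawal, Sethuraman, and Zhang 2020). Those reductions are free to design a transition structure or many different distributions. Here the observations are i.i.d., the model is determined by $k$ and $\theta$, and the only decision is when to stop. We know of no earlier hardness result for multinomial selection.

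We use two existing ideas. The first is to rank states by a ratio of expected gain to expected time, as Gittins (1979) does. The second is to write linear constraints as coefficients of a product of polynomials. Liu, Feng, and Pan (2026) do this to prove hardness of the closest vector problem in cyclotomic ideals; see also Martin (2026) on ideal lattices.

## 3. THE COMPLEXITY OF OPTIMAL SELECTION

### 3.1. Problems and Theorems

An instance gives $k$ and $b$ in unary, which only strengthens the lower bounds, and gives $\theta$ and $P^*$ as ratios of binary integers. We consider three problems on feasible instances.

- **VALUE:** Compute the minimum $V(P^*)$ of $E[N]$.
- **RULE:** Given also a state $\eta$, compute $\phi_\eta$ for an optimal procedure. The algorithm may use any optimal procedure, provided that it uses the same one for all states of an instance.
- **DETERMINISTIC VALUE:** Compute the minimum $V_D(P^*)$ of $E[N]$ over deterministic procedures.

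**Theorem 3.1.** *VALUE and RULE can be solved in time $2^{O(\sqrt b)}$ times a polynomial in the input length. This also holds if the SC is replaced by any rational probability vector with a unique largest entry.*

For the lower bounds, fix closed intervals $I\subset(1,\infty)$ and $J\subset(0,1)$ with rational endpoints and positive lengths. The next three statements hold for the SC with $\theta\in I$ and $P^*\in J$.

**Theorem 3.2.** *Under the exponential time hypothesis (ETH), neither VALUE nor RULE can be solved in time $2^{O(\sqrt b/\log^4 b)}$ times a polynomial in the input length.*

**Theorem 3.3.** *VALUE and RULE are #P-hard under polynomial-time Turing reductions.*

**Corollary 3.1.** *If DETERMINISTIC VALUE can be solved in polynomial time, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

### 3.2. A Smaller Linear Program

Theorem 3.1 is a routine symmetry reduction of the TGKT formulation. We include it to show that Theorem 3.2 is nearly sharp.

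A *history* $h$ is a sequence of winners, and $|h|$ is its length. We apply functions of states to histories through their win counts. Let $L(\eta)\equiv\max_i\eta_i$, and let $t(\eta)$ be the number of alternatives attaining this maximum. For a given procedure, let $z(h)$ be the product of $1-\phi$ over all prefixes of $h$, including the empty prefix and $h$ itself.

**Proof of Theorem 3.1.** Let $u(\eta)$ be the sum of $z(h)$ over the histories leading to $\eta$. Define $v$ by
$$u(0)+v(0)=1,\qquad u(\eta)+v(\eta)=\sum_{i:\eta_i>0}u(\eta-e_i)\quad(\eta\ne0).$$
Then $u$ and $v$ are nonnegative and permutation invariant, and $u(\eta)=0$ when $|\eta|=b$. Conversely, any such pair defines a procedure, with $\phi=v/(u+v)$ wherever $u+v>0$.

Let $p_k$ be the largest win probability, and let $m_\mu$ denote the monomial symmetric polynomial. Summing over states $\mu$ with nonincreasing entries,
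$$E[N]=\sum_\mu u(\mu)m_\mu(p),\qquad P(\mathrm{CS})=\sum_\mu \frac{v(\mu)}{t(\mu)}\,p_k^{\mu_1}m_{(\mu_2,\dots,\mu_k)}(p_1,\dots,p_{k-1}).$$
This is an LP indexed by partitions of integers up to $b$, of which there are $2^{O(\sqrt b)}$. All its coefficients can be tabulated within the stated time, by adding one $p_i$ at a time and summing over its exponent. A polynomial-time LP algorithm completes the proof. ∎

### 3.3. Indices

From now on we work in the SC. By symmetry, we may regard the best alternative as chosen uniformly at random. Put $Z(\eta)\equiv\sum_i\theta^{\eta_i}$.

A history $h$ occurs with probability $w(h)\equiv q^{|h|}Z(h)/k$. The probability that it occurs and that selection at $h$ is correct is $q^{|h|}\theta^{L(h)}/k$. One more trial increases the latter probability by
$$\gamma(h)\equiv(\theta-1)q^{|h|+1}\theta^{L(h)}\,(t(h)-1)/k\ \ge 0.$$
Therefore
$$E[N]=\sum_h z(h)w(h),\qquad P(\mathrm{CS})=\frac1k+\sum_h z(h)\gamma(h).\tag{3.1}$$

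Let $P_b$ be the value of $P(\mathrm{CS})$ when all $b$ trials are conducted. It is the largest feasible $P^*$. It is computable in polynomial time, because the number of histories of length $b$ with $L\le a$ is $b!\,[X^b](\sum_{j\le a}X^j/j!)^k$. Here $[X^b]$ extracts the coefficient of $X^b$. Equation (3.1) and a Chernoff bound give
$$P_0=\frac1k,\qquad 0\le P_{b+1}-P_b\le(\theta-1)q,\qquad 1-P_b\le k\bigl(1-q(\sqrt\theta-1)^2\bigr)^b.\tag{3.2}$$

A *tree* at $\eta$ is a nonempty, prefix-closed set $T$ of histories of length less than $b-|\eta|$. Write $\eta+h$ for the state reached from $\eta$ by $h$. Define
$$A_T\equiv\sum_{h\in T}q^{|h|}\theta^{L(\eta+h)-L(\eta)}\,(t(\eta+h)-1),\qquad B_T\equiv\theta^{-L(\eta)}\sum_{h\in T}q^{|h|}Z(\eta+h).$$
Note that $B_T\ge1$. The *index* of $\eta$ is
$$\rho(\eta)\equiv\max_T A_T/B_T,$$
with $\rho(\eta)\equiv0$ when $|\eta|=b$. For $c>0$, let $P^>(c)$ be the $P(\mathrm{CS})$ of the deterministic procedure that continues exactly when $\rho>c$. Define $P^\ge(c)$ likewise.

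**Lemma 3.1.** *Let $\lambda=(\theta-1)qc$. A procedure maximizes $P(\mathrm{CS})-\lambda E[N]$ iff, at the states it reaches, it continues when $\rho>c$ and stops when $\rho<c$. The least and greatest values of $P(\mathrm{CS})$ among maximizers are $P^>(c)$ and $P^\ge(c)$. Moreover, $P^>(c)\ge P_b-\lambda b$.*

**Proof.** By (3.1), the advantage of optimal continuation over stopping at $\eta$ is a positive multiple of $\max_T(A_T-cB_T)$. This has the sign of $\rho(\eta)-c$, so backward induction gives the first claim. The second follows because $\gamma\ge0$. The third follows by comparison with the procedure that conducts all $b$ trials. ∎

**Lemma 3.2.** *Let $\theta\in I$ and $1/k<\min J$. Suppose that we are given a state $\eta$, its index $c>0$, and a history $h$ leading to $\eta$, such that*

- *only permutations of $\eta$ have index $c$;*
- *every proper prefix of $h$ has index greater than $c$; and*
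- *$P^>(c)$ and $P_b$ lie in $J$.*

*Then $P^>(c)$ and $P^\ge(c)$ can be computed in polynomial time using calls to either VALUE or RULE with $P^*\in J$. If DETERMINISTIC VALUE has a polynomial-time algorithm, they can be computed in polynomial time with an NP oracle.*

**Proof.** Write $\theta=\theta'/\theta''$ with positive integers $\theta',\theta''$, and put $\Lambda=k(\theta'+(k-1)\theta'')^b$. For deterministic procedures, $P(\mathrm{CS})$ and $E[N]$ are multiples of $1/\Lambda$. We search the grid of such multiples in $J\cap(0,P_b]$.

The function $V$ is convex, since it is the value of an LP. By Lemma 3.1, the desired numbers are the least and greatest maximizers of the concave function $P-\lambda V(P)$. Binary search with VALUE finds them.

They are also the least and greatest maximizers of $P-\lambda V_D(P)$, because $V_D\ge V$ with equality at both points. If $V_D$ is computable in polynomial time, binary search with an NP oracle finds them.

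For RULE, let $P^*$ be midway between consecutive grid points. There $V$ has a supporting line of positive slope. Hence every optimal procedure has $P(\mathrm{CS})=P^*$ and is a maximizer in Lemma 3.1 for some $c'>0$. Since $P^*$ is off the grid, $P^>(c')<P^*<P^\ge(c')$. There are three cases.

- If $c'>c$, then $P^*<P^>(c)$, and $\phi=1$ at some prefix of $h$.
- If $c'<c$, then $P^*>P^\ge(c)$, and $\phi=0$ at every prefix of $h$.
- If $c'=c$, then $\phi=0$ at the proper prefixes of $h$. Also $0<\phi_\eta<1$, since otherwise $P(\mathrm{CS})$ would be $P^>(c)$ or $P^\ge(c)$.

Thus the values of $\phi$ along $h$ locate $P^*$ relative to both desired numbers, and binary search applies. ∎

## 4. LOWER BOUNDS

### 4.1. States with a Large Lead

We use budgets
$$b=2d+M+1,\qquad k^{1/6}\le M\le k/\log^2k,\qquad c_1k\le d\le c_2k\log k,\tag{4.1}$$
where $c_1,c_2>0$ are constants. Put $\varepsilon\equiv M/k$. Asymptotic statements refer to $k\to\infty$ and are uniform over (4.1) and $\theta\in I$.

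The *lead* of a state is the difference between its two largest counts. If the lead is positive, a *runner-up* is an alternative with the second largest count. Let $R\equiv b-|\eta|$ be the remaining budget. A state is *live* if $R$ exceeds its lead. The difference between $R$ and the lead never increases along a history, so all predecessors of a live state are live.

A state is *critical* if it has lead $d$, a unique runner-up, and $R=d+1$. From such a state, the only history with positive gain consists of $d$ wins by the runner-up. The best tree is therefore the set of prefixes of that history, and
$$\rho(\eta)=\frac{q^d}{\sum_{j=0}^d q^j\bigl(1+\theta^{j-d}+\theta^{-L(\eta)}G_\eta(\theta)\bigr)}.\tag{4.2}$$
Here $G_\eta(X)\equiv\sum_iX^{\eta_i}$, summed over the $k-2$ alternatives other than the leader and the runner-up.

The following estimates are proved in the Appendix. Derivatives are taken with respect to $\theta$, with the tree held fixed.

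**Lemma 4.1.**

*(a) A state that is not live has index 0. A live state with lead less than $d$ has index at least $q^{d-1}/2$.*

*(b) Suppose that a state has lead $d+r$, remaining budget $R=d+r+1+s$, and $m$ runners-up, where $r,s\ge0$. Then $r,s\le M$ and*
$$\rho(\eta)=\Theta(1)\cdot m\binom Rs q^{d+r}.$$
*If the runners-up have a positive count, the factor $\Theta(1)$ is $1+O(\varepsilon)$.*

*(c) A critical state has $\rho=(1+O(q))q^d$ and $(\log\rho)'=-(d+o(1))q$.*

*(d) If $\eta$ is not critical, $0<\rho(\eta)\le\frac32q^d$, and $T$ attains $\rho(\eta)$, then*
$$\bigl(\log(A_T/B_T)\bigr)'\le-(d+1-o(1))q.$$

Part (d) is the key point. A noncritical state may have the same index as a critical one, but the two indices then move at different speeds as $\theta$ changes.

### 4.2. Encoding a Boolean System

Let $U$ be a nonempty subset of $\{1,\dots,n-1\}$, with $n$ large. Identify $x\in\{0,1\}^U$ with the polynomial $x(X)=\sum_{u\in U}x_uX^u$. A *system with $\sigma$ patterns* is a collection of inequalities
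$$[X^j]\,g(X)x(X)\ge0\qquad(j<n),$$
in which $g$ comes from a list of $\sigma$ integer polynomials. Each polynomial in the list has degree less than $n$, and the absolute values of its coefficients sum to at most 6. For example, equations $x_u=x_{u+\delta}$ with a common difference $\delta$ use two patterns in total.

Let $\mathcal X$ be the solution set. We assume that the constant vectors $\mathbf 0$ and $\mathbf 1$ belong to $\mathcal X$.

#### 4.2.1. The Polynomial

Put $n'=11n$ and $S(X)=(1-X^2)(1-X^4)$. An integer polynomial $y$ of degree less than $n'$ equals $S(X)x(X^{10})$ for some $x\in\mathcal X$ iff it satisfies the following conditions:

- $y_j=0$ for $j\notin10U+\{0,2,4,6\}$;
- $0\le y_{10u}\le1$ for $u\in U$;
- $y_{10u+2}+y_{10u}=y_{10u+4}-y_{10u+2}=y_{10u+6}+y_{10u+4}=0$ for $u\in U$;
- $[X^{10j}]\,g(X^{10})y(X)\ge0$ for each inequality of the system.

These conditions can be written as inequalities
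$$[X^j]\,g_i(X)y(X)+e\ge0,\qquad j<n',\quad e\in\{0,1\}.\tag{4.3}$$
The list $g_1,\dots,g_{\sigma+6}$ consists of $\pm1$, $\pm(1+X^2)$, $\pm(1-X^2)$, and the polynomials $g(X^{10})$. For each pair $(i,j)$ we keep only the strongest inequality.

Fix a fraction $\alpha/\beta$ in the interior of $I$, with $\beta$ odd, and define
$$f(X)\equiv1-4X+2\sum_{i=1}^{\sigma+6}X^{2n'i}g_i(X)+2X^{2n'(\sigma+7)}(\beta X-\alpha).$$
The coefficients of $f$ are bounded, and $f$ has four further properties.

1. It is primitive and irreducible, by Eisenstein's criterion at 2 applied to its reversal.
2. It changes sign on $I$, because the last summand dominates at both endpoints. Let $\theta_0\in I$ be the root to which bisection converges.
3. It has a root $\zeta\in(0,\frac12)$, because $f(0)=1$ and $f(\frac12)=-1+o(1)$.
4. If $\deg y<n'$, then $[X^{2n'i+j}]\,fy=2[X^j]\,g_iy$ for $1\le i\le\sigma+6$ and $j<n'$.

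#### 4.2.2. The Instance

Put $D=\deg f+n'$. For $x\in\mathcal X$, let
$$\Delta^x(X)=\sum_j\Delta^x_jX^j\equiv f(X)S(X)x(X^{10}).$$
This polynomial has constant term 0 and degree less than $D-n$. Its coefficients are bounded in absolute value by an integer constant $C$. Since $(1-X)^2$ divides $S$,
$$\sum_j\Delta_j^x=\sum_jj\Delta_j^x=0.\tag{4.4}$$

Choose nonnegative integers $a_1,\dots,a_{D-1}$ as follows.

- For each inequality (4.3), set $a_{2n'i+j}=2e$.
- For $j\ge D-n$, set $a_j=0$.
- The remaining $a_j$ are *free*, subject to $a_j+\Delta_j^x\ge0$ for all $x\in\mathcal X$. Their default value is $C$.

Put $M=2D+\sum_jja_j$, and choose $k$ in accordance with (4.1). By bisection, find a rational $\theta\in I$ with
$$\theta_0<\theta<\theta_0+2^{-k^4}.\tag{4.5}$$
Finally, choose $d$ so that $P_{2d+M+1}$ lies in the middle third of $J$. By (3.2), there are $\Omega(k)$ consecutive choices, and all of them satisfy (4.1) with constants depending only on $I$ and $J$. The construction takes time polynomial in $k$.

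Put $a_0=k-2-\sum_{j\ge1}a_j$, which is positive. For $x\in\mathcal X$, define a state $\eta^x$ in which the leader has $D+d$ wins, the runner-up has $D$ wins, and exactly $a_j+\Delta^x_j$ other alternatives have $j$ wins, for $0\le j<D$. By (4.4), this state has $k$ entries and total $d+M$. Hence it is critical, and
$$G_{\eta^x}=G_{\eta^{\mathbf0}}+\Delta^x.\tag{4.6}$$
Distinct solutions give states that are not permutations of one another.

#### 4.2.3. Isolating the Solutions

Let $c_-$ and $c_+$ be the smaller and larger of $\rho(\eta^{\mathbf0})$ and $\rho(\eta^{\mathbf1})$.

**Lemma 4.2.** *The states with index in $[c_-,c_+]$ are exactly the permutations of the states $\eta^x$, $x\in\mathcal X$. Moreover, $c_-<c_+$, and only $x=\mathbf0$ and $x=\mathbf1$ attain the endpoints.*

**Proof.** Since $\theta>1$ is rational, $f(\theta)S(\theta)\ne0$. By (4.2) and (4.6), $\rho(\eta^x)$ is a strictly monotone function of $x(\theta^{10})$. That quantity has its unique minimum at $\mathbf0$ and its unique maximum at $\mathbf1$. It remains to exclude other states.

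Let $\rho(\eta)\in[c_-,c_+]$, and let $T$ attain this index at $\theta$. Regard $F=A_T/B_T$ as a function of the slippage ratio. Let $F_0$ and $F_1$ be the functions (4.2) for $\eta^{\mathbf0}$ and $\eta^{\mathbf1}$. By (4.6), $F_0(\theta_0)=F_1(\theta_0)$.

*Step 1: $F(\theta_0)=F_0(\theta_0)$.* The numerators and denominators of all three functions are positive combinations of terms $q^i\theta^j$ with $|i|,|j|\le b$. Their logarithms thus have first derivatives $O(b)$ and second derivatives $O(b^2)$ on $I$. By (4.5),
$$F(\theta_0)/F_0(\theta_0)=1+O(b2^{-k^4}).$$

Multiplication by $q^{1-R}\theta^{L(\eta)}$ turns $A_T$ and $B_T$ into integer polynomials of degree at most $b$. Their coefficients are nonnegative and sum to at most $bk^b$, as one sees by evaluating at 1. The same holds for $F_0$. Cross-multiplying $F-F_0$ gives an integer polynomial $Q$ of degree at most $2b$ with
$$|Q(\theta_0)|\le2^{O(b\log k)-k^4}.$$

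There are at most $b$ roots of $f$, and their moduli are bounded. At each of them, $|Q|\le2^{O(b\log k)}$. If $Q\neq0$, the resultant of $f$ and $Q$ is therefore an integer of absolute value at most $2^{O(b^2\log k)-k^4}<1$. It vanishes, so irreducibility of $f$ gives $Q(\theta_0)=0$.

*Step 2: $\eta$ is critical.* Otherwise, Lemma 4.1(c,d) gives $(\log(F/F_i))'(\theta)\le-q/2$ for $i=0,1$. By the bound on second derivatives, these derivatives are negative throughout $[\theta_0,\theta]$. Step 1 then gives $F(\theta)<\min\{F_0(\theta),F_1(\theta)\}=c_-$, a contradiction.

*Step 3: $\eta$ encodes a solution.* By Step 1 and (4.2), the equation
$$X^{-L(\eta)}G_\eta(X)=X^{-D-d}G_{\eta^{\mathbf0}}(X)$$
holds at $\theta_0$, and hence at its conjugate $\zeta$. The nonleaders in a critical state have at most $M$ wins in total. Thus $G_\eta(\zeta)$ and $G_{\eta^{\mathbf0}}(\zeta)$ both lie in $[k-2-M,k-2]$, and their ratio lies in $(\frac12,2)$. Since $\zeta<\frac12$, this forces $L(\eta)=D+d$.

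Now $G_\eta-G_{\eta^{\mathbf0}}$ has degree less than $D$ and vanishes at $\theta_0$. By Gauss's lemma, it equals $fy$ for an integer polynomial $y$ of degree less than $n'$. For each inequality (4.3), property 4 gives
$$0\le[X^{2n'i+j}]\,G_\eta=2e+2[X^j]\,g_iy.$$
Therefore $y=S(X)x(X^{10})$ for some $x\in\mathcal X$, and $\eta$ is a permutation of $\eta^x$. ∎

Let $W(x)$ be the number of histories that lead to a permutation of $\eta^x$ and whose proper prefixes all have index greater than $c_+$.

**Lemma 4.3.** *Every $W(x)$ is positive. The three numbers $W(\mathbf0)$, $W(\mathbf1)$, and $\sum_{x\in\mathcal X}W(x)$ can be computed by each of the methods in Lemma 3.2.*

**Proof.** Consider a history leading to $\eta^x$ in which the leader's wins come last. Its proper prefixes are live and have lead less than $d$. Their indices exceed $c_+$ by Lemma 4.1(a,c), so $W(x)>0$.

These histories, together with Lemmas 3.1 and 4.2 and the choice of $d$, verify the hypotheses of Lemma 3.2 for $\eta^{\mathbf0}$ and $\eta^{\mathbf1}$. We can therefore compute $P^>$ and $P^\ge$ at $c_-$ and $c_+$.

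Apply (3.1) to $P^\ge(c_-)-P^>(c_+)$. A contributing history has a first prefix with index at most $c_+$. This prefix has index at least $c_-$, so by Lemma 4.2 it is counted by some $W(x)$. Positive gain requires that the prefix be followed by exactly $d$ wins of the runner-up. Conversely, every such history contributes, since these wins lead through live states with lead less than $d$.

Each of these histories has the same gain $\gamma_0=(\theta-1)q^b\theta^{D+d}/k$. Hence
$$P^\ge(c_-)-P^>(c_+)=\gamma_0\sum_{x\in\mathcal X}W(x).$$
No state with total less than $d+M$ has index in $[c_-,c_+]$. The same argument therefore gives
$$P^\ge(\rho(\eta^x))-P^>(\rho(\eta^x))=\gamma_0W(x)\qquad\text{for }x=\mathbf0,\mathbf1.\qquad∎$$

### 4.3. Proof of Theorem 3.2

We use two published facts.

- Positive 1-in-3 SAT asks for a Boolean solution of $\nu$ equations of the form $\xi_i+\xi_j+\xi_l=1$. Under ETH it has no $2^{o(\nu)}$ algorithm. This follows from the linear-size reduction of Schaefer (1978) and the sparsification lemma of Impagliazzo, Paturi, and Zane (2001).
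- The network of Beneš (1965) with width $\omega=2^a$ has $2a+1$ layers, each with vertices $0,\dots,\omega-1$. An edge between consecutive layers preserves the vertex number or flips one of its bits. Every permutation can be routed from the first layer to the last by vertex-disjoint paths, and the paths can be found in polynomial time.

Given a 1-in-3 instance, add two variables $\tau,\tau'$ and replace each equation by
$$\xi_i+\xi_j+\xi_l=\tau+2\tau'.$$
The cases $\tau=\tau'$ give exactly the two constant solutions. The case $(\tau,\tau')=(1,0)$ gives the original solutions, and $(0,1)$ gives their complements. Thus a nonconstant solution exists iff the original instance is satisfiable.

Take a Beneš network with $5\nu\le\omega<10\nu$, and put a Boolean variable at each vertex. Assign five consecutive first-layer vertices to the five variable occurrences of each equation, and impose the equation on them. Treat any spare first-layer vertices as occurrences of $\tau$.

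Next, route a permutation whose cycles are the sets of occurrences of the individual variables. Impose equality along the routed paths, and between the first-layer and last-layer vertices with the same number. The paths cover all vertices, so the solutions of this system correspond exactly to those above.

Number the vertices consecutively, layer by layer. The equalities use only the differences $\omega$, $\omega\pm2^i$ $(0\le i<a)$, and $2a\omega$. The five-term equations use two more patterns. Hence $n=O(\nu\log\nu)$ and $\sigma=O(\log\nu)$.

Apply §4.2 with the default multiplicities and $k=\lceil2M\log^2M\rceil$. Then
$$D=O(\nu\log^2\nu),\qquad M=O(\nu^2\log^4\nu),\qquad b=O(\nu^2\log^7\nu).$$
The instance is satisfiable iff $\sum_xW(x)>W(\mathbf0)+W(\mathbf1)$. By Lemma 4.3, polynomially many calls to VALUE or RULE decide this. Since $\sqrt b/\log^4b=o(\nu)$, the theorem follows. ∎

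### 4.4. Proofs of Theorem 3.3 and Corollary 3.1

Counting the independent sets of a bipartite graph is #P-complete (Provan and Ball 1983). We encode the independent sets as $\mathcal X$ and then make the weights $W(x)$ almost equal. After adding isolated vertices, we may assume that the graph has $\nu$ vertices on each side, with $\nu$ large.

#### 4.4.1. The System

For $1\le i,j\le\nu$ and $o\in\{0,1,3,7\}$, place a variable $x_{ij}^o$ at position $32((\nu+1)i+j)+o$. If $ij$ is an edge, also place one with $o=15$. Whenever the variables involved exist, impose each of the relations
$$x^0_{ij}=x^1_{ij}=x^0_{i,j+1},\qquad x^3_{ij}=x^7_{ij}=x^3_{i+1,j},\qquad x^0_{ij}=x^{15}_{ij}\le x^3_{ij}.$$
Choose left vertex $i$ if $x^0_{i1}=1$, and right vertex $j$ if $x^3_{1j}=0$. This is a bijection from $\mathcal X$ to the independent sets.

All patterns have the form $\pm(1-X^\delta)$, where
$$\delta\in\{1,\ 31,\ 4,\ 32(\nu+1)-4,\ 15,\ 12\}.$$
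The ordered pairs of distinct elements of $\{0,1,3,7,15\}$ have distinct differences modulo 32. Consequently, *any* two variables at one of these six distances are joined by one of the relations above.

#### 4.4.2. Equalizing the Numbers of Histories

Let $W^{\rm all}(x)$ count all histories leading to a permutation of $\eta^x$. Counting first the permutations and then the orders of the wins gives
$$\frac{W^{\rm all}(x)}{W^{\rm all}(\mathbf0)}=\prod_{j\ge1}\frac{a_j!}{(a_j+\Delta_j^x)!}\ \prod_{j\ge1}(j!)^{-\Delta_j^x}.\tag{4.7}$$
We choose the free multiplicities to make this ratio 1.

The second product is multiplicative in $\Delta^x$, and a summand $X^iS(X)$ of $\Delta^x$ contributes
$$\frac{(i+2)!\,(i+4)!}{i!\,(i+6)!}=\frac{(i+1)(i+2)}{(i+5)(i+6)}.$$
Since $\sigma=O(1)$, the polynomial $f$ has $O(1)$ nonzero coefficients, all bounded. The second product therefore has the form $\prod_u\kappa_u^{x_u}$, where each $\kappa_u$ is a ratio of positive integers of size $D^{O(1)}$.

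In the first product, set aside the positions $10u$ and $10u+2$ for $u\in U$. These positions are free, and
$$\Delta^x_{10u}=x_u,\qquad\Delta^x_{10u+2}=-x_u.$$
Give all other free positions the default value. Each remaining factor is then a ratio of bounded integers and equals 1 at $x=\mathbf0$. It depends on at most one variable, or on two variables joined by a relation. In the latter case, after ordering the pair, its possible values lie in $\{00,01,11\}$. A positive function on these three values that equals 1 at $00$ has the form $\kappa^{x_u}\tilde\kappa^{x_v}$. Each variable affects only $O(1)$ positions.

It follows that (4.7) equals
$$\prod_{u\in U}\left(\frac{\alpha_u}{\beta_u}\cdot\frac{a_{10u+2}}{a_{10u}+1}\right)^{x_u}$$
for positive integers $\alpha_u,\beta_u\le D^{O(1)}$ that are computable in polynomial time. Set $a_{10u}=\alpha_u-1$ and $a_{10u+2}=\beta_u$. Then $W^{\rm all}$ is constant on $\mathcal X$, and $M$ is polynomial in $\nu$.

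#### 4.4.3. Accounting for Earlier Stopping

Take $k=M^5$, so that $\varepsilon=M^{-4}$. Among the $\Omega(k)$ available values of $d$, choose one for which
$$\left|\binom{d+r+1+s}{s}q^r-1\right|>M^{-3}\quad\text{for all }0\le r,s\le M\text{ with }(r,s)\ne(0,0).\tag{4.8}$$
Such a value exists. The condition is automatic when $s=0$. When $s\ge1$, increasing $d$ by 1 increases the logarithm of the binomial coefficient by $\Omega(1/(k\log k))$. Each pair $(r,s)$ thus excludes $O(1+M^{-3}k\log k)$ values, and all pairs together exclude $o(k)$. A suitable $d$ can be found by enumeration.

Put the $d+M$ wins of $\eta^x$ in uniformly random order. Then $\pi(x)\equiv W(x)/W^{\rm all}(x)$ is the probability that all proper prefixes have index greater than $c_+$. Record only whether each trial is won by the final leader, the final runner-up, or another alternative. The distribution of this *record* does not depend on $x$.

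Call a record *exceptional* if the runner-up wins at least $n$ of the last $M$ trials. This event has probability at most $(MD/d)^n\le M^{-2n}$.

We claim that a nonexceptional record determines, independently of $x$, whether all proper prefixes have index greater than $c_+$. All prefixes are live. Those with lead less than $d$, including all those of length less than $d$, have index greater than $c_+$.

At a prefix of length at least $d$, the final leader already leads. The final runner-up has more than $D-n$ wins there, so it is the unique runner-up. The record therefore determines the lead. If the lead is at least $d$, the record also determines the pair $(r,s)$ of Lemma 4.1(b), and $(r,s)\ne(0,0)$ because the prefix is proper. Parts (b) and (c) of that lemma give
$$\frac{\rho}{c_+}=\bigl(1+O(M^{-4})\bigr)\binom{d+r+1+s}{s}q^r.$$
By (4.8), the pair $(r,s)$ determines whether this ratio exceeds 1. This proves the claim, and hence $|\pi(x)-\pi(\mathbf0)|\le M^{-2n}$.

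With probability at least $1-MD/d\ge\frac12$, the runner-up wins none of the last $M$ trials. Every proper prefix then has lead less than $d$, or has $r=0$ and $s\ge1$. In both cases its index exceeds $c_+$. Thus $\pi(\mathbf0)\ge\frac12$, and
$$\left|\frac{\sum_{x\in\mathcal X}W(x)}{W(\mathbf0)}-|\mathcal X|\right|\le2^{n+1}M^{-2n}<\frac12.$$
By Lemma 4.3, we can compute this quotient and round it to obtain the number of independent sets. This proves Theorem 3.3.

If DETERMINISTIC VALUE has a polynomial-time algorithm, the same computation runs in polynomial time with an NP oracle. Then $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda 1991), which proves Corollary 3.1. ∎

## 5. CONCLUSIONS

Symmetry reduces the TGKT linear program to size $2^{O(\sqrt b)}$. Under ETH, no reformulation or other exact algorithm can improve the exponent by a factor of order $\log^4b$, even in the slippage configuration.

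Our instances use many digits of $\theta$ and $P^*$, and some such dependence is necessary. If both have $O(\log(kb))$ digits, there are only polynomially many instances of VALUE of each size, and their answers can be tabulated. That restricted problem cannot be NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

We have not settled the complexity for a single fixed ratio, such as $\theta=2$. It also remains to decide whether a fully polynomial approximation scheme exists when $k$ is part of the input.

## A. APPENDIX: PROOF OF LEMMA 4.1

Call $q^{|h|}Z(\eta+h)\theta^{-L(\eta)}$ the *weight* of $h$, so that $B_T$ is the total weight of $T$. Appending a specified winner multiplies a weight by at most $\theta q$. Summing over all $k$ possible winners preserves it. The empty history has weight between 1 and $1+k\theta^{-\delta}$, where $\delta$ is the lead.

**Proof of (a).** From a state that is not live, no tie for first place can occur before trial $b$. Hence $A_T=0$ for every tree.

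At a live state with lead $\delta<d$, use the tree formed by $\delta$ consecutive wins of a runner-up. If $\delta=0$, this tree consists of the empty history alone. We obtain
$$\rho(\eta)\ge\frac{1-\theta q}{q^{-\delta}+k(\theta q)^{-\delta}}\ge\frac{(1-\theta q)\,q^{d-1}}{1+k\theta^{1-d}}\ge\frac{q^{d-1}}2.\qquad∎$$

For a state with a unique leader, let $\delta_i=L(\eta)-\eta_i$ and $s_i=R-1-\delta_i$ for each nonleader $i$. Define
$$H(\eta)\equiv\sum_{i\text{ a nonleader}}\binom R{\delta_i+1}q^{\delta_i},\qquad\kappa\equiv\frac{2\theta q^2M^2}d=O(\varepsilon^2q).$$

**Lemma A.1.** *Suppose that $\delta_i\ge d/2$ and $s_i\le M$ for every nonleader $i$. For any tree $T$, let $A_{T,j}$ be the part of $A_T$ from histories in which the leader wins $j$ times. Then $A_{T,j}\le H(\eta)\kappa^j/j!$. In particular, $\rho(\eta)\le e^\kappa H(\eta)$.*

**Proof.** The remaining budget is too small for two nonleaders both to reach the leader's count. A tie for first place thus involves the leader and exactly one nonleader $i$. If the leader has won $j$ further trials, then $i$ has won $\delta_i+j$. The history has length $\delta_i+v$ for some $v$ with $2j\le v\le s_i$.

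The histories with given $i,j,v$ contribute at most
$$\frac{(\delta_i+v)!\,(k-2)^{v-2j}}{j!\,(\delta_i+j)!\,(v-2j)!}\,q^{\delta_i+v}\theta^j\le\binom{\delta_i+v}{v}q^{\delta_i}\frac{\kappa^j}{j!}.$$
Here we used $(k-2)q\le1$, $v!/(v-2j)!\le M^{2j}$, and $(\delta_i+j)!/\delta_i!\ge(d/2)^j$. Now sum over $v$ and $i$, using $\sum_{v\le s_i}\binom{\delta_i+v}{v}=\binom R{\delta_i+1}$. The last claim follows from $B_T\ge1$. ∎

**Proof of (b).** Comparing $b=2d+M+1$ with $b=|\eta|+R$ gives
$$M=2r+s+(\text{count of a runner-up})+(\text{total count of the nonleaders}).\tag{A.1}$$
Hence $r,s\le M$. Also $m\le M$ if the runners-up have a positive count.

Increasing $\delta_i$ by 1 multiplies a nonzero term of $H$ by $qs_i/(\delta_i+2)\le qM/d$. The alternatives below second place therefore contribute, in total, $O(\varepsilon)$ times the term of one runner-up. Thus
$$H(\eta)=(1+O(\varepsilon))\,m\binom Rs q^{d+r},\tag{A.2}$$
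and Lemma A.1 gives the upper bound.

For the lower bound, let $T$ contain the empty history. For each runner-up $i$, let it also contain $i$, $ii$, and all histories of length less than $R$ that begin with $iii$. Then
$$B_T\le(1+k\theta^{-d})\Bigl(1+m\bigl(\theta q+(\theta q)^2+R(\theta q)^3\bigr)\Bigr)=1+O(m/k).$$
Count only the histories in which the leader never wins and $i$ wins exactly $d+r$ times. This gives
$$A_T\ge mq^{d+r}\sum_{v=0}^s\binom{d+r-3+v}{v}\bigl((k-2)q\bigr)^v\ge(1-O(\varepsilon))\,m\binom{R-3}{s}q^{d+r}.$$
Finally, $\binom{R-3}s=(1-O(\varepsilon))\binom Rs$. The bound on $B_T$ is always $O(1)$, and it is $1+O(\varepsilon)$ when $m\le M$. ∎

**Proof of (c).** The denominator of (4.2) is $\sum_{j=0}^dq^j$ plus terms of total size $O(k\theta^{-d})$, each with logarithmic derivative $O(b)$. Since $q'=-q^2$, the denominator is $1+O(q)$ and its derivative is $O(q^2)$. The numerator has logarithmic derivative $-dq$. ∎

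**Proof of (d).** By (a), the state is live and has lead $d+r$ with $r\ge0$. We first exclude $r=0$. If $r=0$ and $s\ge1$, then (b) gives $\rho=\Omega(dq^d)$. If $r=s=0$, then $m\ge2$ because the state is not critical. The runners-up have a positive count by (A.1), so $\rho\ge(2-o(1))q^d$. Both conclusions contradict the hypothesis. Hence $r\ge1$.

*The numerator.* Every nonzero term of $A_T$ has the form $q^{|h|}\theta^j$, where $|h|\ge d+r$ and $j$ is the leader's number of further wins. By (b) and (A.2), $A_T\ge\rho(\eta)=\Omega(H(\eta))$. Lemma A.1 therefore gives
$$\frac{A_T'}{A_T}\le-(d+r)q+\frac{\sum_jjA_{T,j}}{\theta A_T}\le-(d+r)q+o(q).\tag{A.3}$$

*The depth of the tree.* Put $\ell=\lceil5\log_2k\rceil$. We claim that in every $h\in T$ of length $\ell$, some nonleader wins at least five times.

Suppose not, and follow a nonzero term $i$ of $H$ along $h$. One trial multiplies this term by

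- $(\delta_i+1)/(Rq)\le1/q$, if $i$ wins;
- $s_i/R\le\frac12$, if another nonleader wins;
- $qs_i(s_i-1)/(R(\delta_i+2))\le\frac12$, if the leader wins.

Here the parameters take their current values. A zero term remains zero. It follows that
$$H(\eta+h)\le q^{-4}2^{4-\ell}H(\eta)=o(H(\eta)).$$
Lemma A.1 applies at $\eta+h$, since the lead there is at least $d-4$ and no $s_i$ has increased. Hence $\rho(\eta+h)<\rho(\eta)$. Deleting $h$ and its extensions from $T$ would then increase $A_T/B_T$, contradicting the choice of $T$. This proves the claim.

Let $B_{T,j}$ be the total weight of the histories of length $j$ in $T$. This sequence is nonincreasing in $j$, and $B_{T,0}\ge1$. The claim and a union bound give
$$B_{T,\ell}\le2k\binom\ell5(\theta q)^5=o(b^{-2}).$$
Therefore
$$\sum_jjB_{T,j}\le\ell(B_T-1)+o(1).\tag{A.4}$$

*The denominator.* Expand $B_T$ into terms $q^{|h|}\theta^{(\eta+h)_i-L(\eta)}$. If $i$ is the leader, the term has logarithmic derivative at least $-q|h|$. Otherwise it has logarithmic derivative at least $-q|h|-b$, and these latter terms sum to at most $kb\theta^{-d}$. By (A.4),
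$$B_T'/B_T\ge-q\ell(1-1/B_T)-o(q).$$
Together with (A.3), this yields
$$\bigl(\log(A_T/B_T)\bigr)'\le-q\bigl(d+r-\ell(1-1/B_T)-o(1)\bigr).\tag{A.5}$$

If the runners-up have a positive count, then $B_T=A_T/\rho(\eta)\le e^\kappa H(\eta)/\rho(\eta)=1+O(\varepsilon)$. Since $\ell\varepsilon=o(1)$ and $r\ge1$, inequality (A.5) proves (d) in this case.

Otherwise, (A.1) reads $M=2r+s$. If $r\le\ell$, then (b) and $\binom Rs\ge2^s$ would give
$$\rho(\eta)/q^d=\Omega\bigl(2^{M-2\ell}q^\ell\bigr).$$
The right side tends to infinity because $M\ge k^{1/6}$, contrary to the hypothesis. Hence $r\ge\ell+1$, and (A.5) again proves (d). ∎
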